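# A Telescoping Proof of the Privacy of HDPView

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a recursive partitioning algorithm run arbitrarily many noisy stopping tests on a fixed privacy budget? Kato et al. answer this for HDPView by importing an exponential estimate from the analysis of PrivTree and summing a geometric series. We give a self-contained proof that needs neither step. One record moves the score of a block by at most 2, while one level of recursion lowers it by at least the bias $\delta$. The log-probability of splitting is concave in the score, so the first effect is at most $2/\delta$ times the second, and the second telescopes. This proves the privacy guarantee for all admissible parameters, with a smaller constant. We also show that the query error bound stated for HDPView is false, and we prove a replacement that makes no assumption on the data.

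## 1 Introduction

HDPView [1] publishes a private summary of a count tensor. It bisects the domain until a noisy test finds each block nearly uniform, and then releases one noisy sum per block. Its central guarantee [1, Section 5.4] is $\epsilon_b$-differential privacy (DP) with a test noise that does not grow with the depth. We take this guarantee as the main theorem of [1].

The difficulty is that one record influences every test on a root-to-leaf path, so sequential composition gives a cost proportional to the depth. The existing proof follows PrivTree [2]. It bounds the loss of a single test by a piecewise exponential function, assigns the tests to the pieces, and sums the resulting series.

**Our proposal.** We do not estimate how fast the individual losses decay. We compare two chords of a concave function, which bounds the loss of a split by the difference between values of that function at consecutive levels. These differences cancel along the path. Table 1 lists the steps that disappear.

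*Table 1: Ingredients in the analysis of the stopping tests.*

| | PrivTree [2] | HDPView [1] | This paper |
|---|---|---|---|
| Exponential bound on one test's loss | separate lemma | imported from [2] | not needed |
| Geometric series | needed | needed | not needed |
| Separate term for the leaf's test | needed | needed | not needed |
| Separate cases for insertion and deletion | needed | not needed | not needed |

**Contributions.** First, we prove the privacy guarantee at full strength (Theorem 1), using only the Laplace mechanism, the exponential mechanism and post-processing. Second, we examine the other guarantee of [1], the query error bound in its Theorem 5. That upper bound cannot be reproved, because it is false (Appendix A). Theorem 2 gives a different bound that is computable from the private output.

**Preview of result.** With noise scale $\lambda$ and bias $\delta$, all the stopping tests together cost at most $4/\lambda+(2\ln 2)/\delta$. For the default parameters of [1], this is about three quarters of the budget reserved for them.

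## 2 Related Works

**Biased stopping tests.** The closest work is PrivTree, by Zhang, Xiao and Xie [2], which introduced the depth bias and the floor on the score. We keep three ideas from its proof: only one path matters, tests on the floor are free, and the last test above the floor is paid for in full. We replace its analytic core, namely [2, Lemma 3.1] and the summation that follows.

Kato et al. [1] carried the PrivTree argument over from counts to the aggregation error. The two properties of this error in our Lemma 1 are their Theorems 3 and 4, and we reprove both. The sensitivity bound already appears in DAWA [3].

**Later hierarchical methods.** Kumar, Strohmer and Vershynin [4] adapt PrivTree and its privacy argument for use on streams, and He [5] studies its accuracy. Lebeda and Wu [6] analyze a related top-down exploration by classifying the nodes of a path relative to the threshold. RIPOST [7] drops the bias and spreads its budget over the levels by a convergent series, so its analysis concerns a different algorithm.

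**Other accounting tools.** Target charging [8] also avoids paying for every test, in a general interactive setting. Log-concavity of the noise is a familiar tool in DP; see, for example, [9]. We know of no earlier use of it to telescope the losses of depth-biased tests.

## 3 Preliminaries

### 3.1 Notation

The domain is a product of $d$ finite ordered sets, whose elements are called *cells*. A database is a tensor $x$ holding a count $x_c$ in each cell $c$. A *block* $\mathcal B$ is a nonempty product of intervals. Its mean and its *aggregation error* are

$$\bar x_{\mathcal B}=\frac1{|\mathcal B|}\sum_{c\in\mathcal B}x_c,\qquad \mathrm{AE}_x(\mathcal B)=\sum_{c\in\mathcal B}|x_c-\bar x_{\mathcal B}|.$$

A *cut* divides a block along one attribute into two blocks $\mathcal B_L$ and $\mathcal B_R$. We write $\mathrm{Lap}(\lambda)$ for a fresh sample with density $e^{-|z|/\lambda}/(2\lambda)$.

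### 3.2 Differential Privacy

Databases $x$ and $x'$ are *neighbors* if one is obtained from the other by adding a record. Thus a histogram has sensitivity 1, as in [1]. A mechanism $\mathcal M$ is $\epsilon$-DP if

$$\Pr[\mathcal M(x')\in S]\le e^\epsilon\Pr[\mathcal M(x)\in S]$$

for all neighbors and all events $S$. For a fixed ordered pair of neighbors, the *loss* of an outcome is the logarithm of its probability, or density, under $x'$ divided by that under $x$.

We use three standard facts [10].

- **Laplace mechanism.** If a real statistic changes by at most $\Delta$ between neighbors, releasing it with added $\mathrm{Lap}(\lambda)$ noise is $(\Delta/\lambda)$-DP.
- **Exponential mechanism.** If each of finitely many scores $Q(p)$ changes by at most $\Delta$, choosing $p$ with probability proportional to $\exp(\epsilon Q(p)/(2\Delta))$ is $\epsilon$-DP.
- **Post-processing.** A function of an $\epsilon$-DP output is $\epsilon$-DP.

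## 4 Problem Formulation

HDPView takes a budget $\epsilon_b=\epsilon_r+\epsilon_p$ with $\epsilon_r,\epsilon_p>0$, and hyperparameters $\alpha>1$, $\beta>0$ and $0<\gamma\le1$. On a domain of $\tilde n\ge2$ cells it sets

$$\theta=\frac1{\epsilon_p},\qquad \lambda=\frac{3\alpha-2}{\alpha-1}\cdot\frac2{\gamma\epsilon_r},\qquad \delta=\lambda\ln\alpha,\qquad \kappa=\beta\log_2\tilde n,\qquad \epsilon_{cut}=\frac{(1-\gamma)\epsilon_r}{\kappa}.$$

Starting from the whole domain at depth 1, it processes a block $\mathcal B$ at depth $k$ as follows.

1. **Random converge.** Compute the biased score
$$b=\max\{\theta+2-\delta,\ \mathrm{AE}_x(\mathcal B)-k\delta\}.$$
We call $\theta+2-\delta$ the *floor*. If $b+\mathrm{Lap}(\lambda)\le\theta$, the outcome is *stop* and $\mathcal B$ becomes a leaf. Otherwise the outcome is *split*. A single cell has no cut, so it becomes a leaf in either case.

2. **Random cut.** If $\mathcal B$ is not a leaf, choose a cut and process both parts at depth $k+1$. For $k\le\kappa$, a cut has probability proportional to $\exp(\epsilon_{cut}Q/(2\Delta_Q))$, where $Q=-\mathrm{AE}_x(\mathcal B_L)-\mathrm{AE}_x(\mathcal B_R)$. For $k>\kappa$, the cut is drawn independently of the data.

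3. **Perturbation.** If $\mathcal B$ is a leaf, release it together with $\sum_{c\in\mathcal B}x_c+\mathrm{Lap}(1/\epsilon_p)$.

In [1], $\Delta_Q$ is twice the sensitivity of AE. We need only that it is data-independent and at least 2. The released leaves and sums form the *p-view*.

**Theorem 1.** *HDPView is $\epsilon_b$-DP, even if its whole recursion tree is published with the p-view.*

## 5 Proposed Proof

### 5.1 Overview

Fix neighbors $x,x'$, in either order, and let $c^*$ be the cell in which they differ. Fix also a possible *transcript*, consisting of all test outcomes, cuts and released sums. Its blocks containing $c^*$ form a path $\mathcal B_1\supset\dots\supset\mathcal B_\ell$, indexed by depth. We bound the loss of the tests and cuts on this path using two properties of AE.

**Lemma 1.** *For all blocks $\mathcal C\subseteq\mathcal B$:*

*(a)* $|\mathrm{AE}_{x'}(\mathcal B)-\mathrm{AE}_x(\mathcal B)|\le2$;

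*(b)* $\mathrm{AE}_x(\mathcal C)\le\mathrm{AE}_x(\mathcal B)$.

*Proof.* (a) At most one count moves, by 1. The mean moves by at most $1/|\mathcal B|$ and occurs in $|\mathcal B|$ terms.

(b) Subtracting a constant from $x$ changes neither side, so assume $\sum_{c\in\mathcal B}x_c=0$. Then

$$\mathrm{AE}_x(\mathcal C)\le\sum_{c\in\mathcal C}|x_c|+\Big|\sum_{c\in\mathcal C}x_c\Big|=\sum_{c\in\mathcal C}|x_c|+\Big|\sum_{c\in\mathcal B\setminus\mathcal C}x_c\Big|\le\mathrm{AE}_x(\mathcal B).\qquad\square$$

### 5.2 Random Converge

Let $G(u)=\ln\Pr[u+\mathrm{Lap}(\lambda)>\theta]$ be the log-probability of splitting at score $u$. Its derivative is $1/\lambda$ for $u\le\theta$ and $1/\big(\lambda(2e^{(u-\theta)/\lambda}-1)\big)$ for $u\ge\theta$. Hence $G$ is increasing and concave.

**Lemma 2.** *For any $\lambda,\delta>0$, the tests on the path have total loss at most $4/\lambda+(2\ln2)/\delta$.*

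*Proof.* Put $a_k=\mathrm{AE}_x(\mathcal B_k)-k\delta$, and let $b_k$ and $b'_k$ be the biased scores of $\mathcal B_k$ under $x$ and $x'$. Lemma 1 gives $|b'_k-b_k|\le2$ and $a_k-a_{k+1}\ge\delta$.

If $a_k\le\theta-\delta$, then Lemma 1(a) puts both biased scores on the floor, and test $k$ has loss zero. Let $j$ be the last index with $a_j>\theta-\delta$; if there is none, we are done. Whatever its outcome, test $j$ has loss at most $2/\lambda$, by the Laplace mechanism.

Every test $k<j$ has outcome *split*. Since $a_k\le b_k$, the interval $[b_k,b_k+2]$ lies to the right of $[a_{k+1},a_k]$. By concavity, the chord of $G$ over the former is no steeper than the chord over the latter. The loss of test $k$ is therefore

$$G(b'_k)-G(b_k)\ \le\ G(b_k+2)-G(b_k)\ \le\ \frac2\delta\big(G(a_k)-G(a_{k+1})\big).$$

The right side telescopes. As $G\le0$, its sum over $k<j$ is

$$\frac2\delta\big(G(a_1)-G(a_j)\big)\ \le\ -\frac2\delta\,G(\theta-\delta)\ =\ \frac2\delta\Big(\frac\delta\lambda+\ln2\Big).$$

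Adding $2/\lambda$ for test $j$ gives the claim. $\square$

### 5.3 Random Cut

Only one side of a cut contains $c^*$, so Lemma 1(a) shows that $Q$ changes by at most $2\le\Delta_Q$. By the exponential mechanism, each cut at depth $k\le\kappa$ has loss at most $\epsilon_{cut}$. Deeper cuts have loss zero. The cuts on the path thus have total loss at most $\kappa\epsilon_{cut}=(1-\gamma)\epsilon_r$.

### 5.4 Privacy Accounting

*Proof of Theorem 1.* The density of a transcript is a product with one factor for each test, cut and released sum. A factor depends on the data only through the counts in its own block, so the factors off the path agree under $x$ and $x'$.

On the path, Lemma 2 and the inequalities $\ln 2<1$ and $\ln\alpha\ge(\alpha-1)/\alpha$ bound the loss of the tests by

$$\frac2\lambda\Big(2+\frac{\ln2}{\ln\alpha}\Big)<\frac2\lambda\Big(2+\frac\alpha{\alpha-1}\Big)=\frac2\lambda\cdot\frac{3\alpha-2}{\alpha-1}=\gamma\epsilon_r.\tag{1}$$

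The cuts contribute at most $(1-\gamma)\epsilon_r$, and the noisy sum of $\mathcal B_\ell$ contributes at most $\epsilon_p$. Every transcript therefore has loss at most $\epsilon_b$, and integrating shows that the transcript is $\epsilon_b$-DP. The tree and the p-view are functions of it. $\square$

### 5.5 Error Analysis

The privacy proof is complete, and we turn to the separate error guarantee of [1].

Let the leaves now be $\mathcal B_1,\dots,\mathcal B_m$, with depths $k_i$ and released sums $\tilde S_i$. A counting query over a range $R$ is answered by $\sum_iw_i\tilde S_i$, where $w_i=|\mathcal B_i\cap R|/|\mathcal B_i|$. Write $\mathrm{Err}$ for the absolute error of this answer.

Kato et al. call a block $\mathcal B$ *$\xi$-uniformly scattered* if all its subblocks $\mathcal C$ satisfy $\mathrm{AE}_x(\mathcal C)/|\mathcal C|\le\xi\,\mathrm{AE}_x(\mathcal B)/|\mathcal B|$. Suppose that each $\mathcal B_i$ is $\xi_i$-uniformly scattered, that $0<\mu<1$, and that $0<t<\min(\epsilon_p,1/\lambda)$. Their Theorem 5 asserts that each of $\mathrm{Err}\ge\Theta_{\min}$ and $\mathrm{Err}\le\Theta_{\max}$ holds with probability at least $1-\mu$, where

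$$\Theta_{\min}=\frac1t\Big(\ln\mu+\sum_i\ln\big(1-(w_it/\epsilon_p)^2\big)\Big),$$

$$\Theta_{\max}=\sum_i\xi_iw_i(k_i\delta+\theta)-\Theta_{\min}-\frac1t\sum_i\ln\big(1-(\xi_iw_i\lambda t)^2\big).$$

The printed statement also admits negative $t$, but its Chernoff argument requires $t>0$.

The lower bound is immediate, since $\Theta_{\min}<0$. The proof of the upper bound has two gaps:

- Scatteredness measures a subblock against its own mean, whereas the query error involves the mean of the leaf.
- The test noise of a block is no longer Laplace once we know that the block is a leaf.

Appendix A turns each gap into a counterexample. The following bound does hold. It retains the error decomposition and the Chernoff step of [1].

**Theorem 2.** *Fix a database, a range $R$, $0<\mu<1$ and $0<t<\epsilon_p$. With probability at least $1-\mu$,*

$$\mathrm{Err}\le\frac12\sum_{i:\,0<w_i<1}\Big(k_i\delta+\theta+\lambda\ln\frac{4m^2}\mu\Big)+\frac1t\Big(\ln\frac4\mu-\sum_i\ln\big(1-(w_it/\epsilon_p)^2\big)\Big).$$

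*Proof.* Let $z_i$ be the noise in $\tilde S_i$, and put $e_i=\sum_{c\in\mathcal B_i\cap R}(x_c-\bar x_{\mathcal B_i})$. Then $\mathrm{Err}=|\sum_ie_i-\sum_iw_iz_i|$. In a block, the positive and the negative deviations from the mean each have total size half the AE. Hence $|e_i|\le\mathrm{AE}_x(\mathcal B_i)/2$, and $e_i=0$ unless $0<w_i<1$.

Draw the test noises $Z_1,Z_2,\dots$ in advance and use them in order. The event $-Z_r>\lambda\ln(r(r+1)/\mu)$ has probability $\mu/(2r(r+1))$, and these probabilities sum to $\mu/2$. Suppose that none of these events occurs. There are $2m-1$ tests, so every noise used satisfies $-Z_r\le\lambda\ln(4m^2/\mu)$. A leaf with $0<w_i<1$ has at least two cells, so its test returned *stop*, and

$$\mathrm{AE}_x(\mathcal B_i)-k_i\delta\le\theta+\lambda\ln(4m^2/\mu).$$

This bounds $|\sum_ie_i|$ by the first term.

Given the tree, the $z_i$ are independent Laplace variables, so

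$$\mathbb E\,e^{\pm t\sum_iw_iz_i}=\prod_i\big(1-(w_it/\epsilon_p)^2\big)^{-1}.$$

By Markov's inequality, each of $\pm\sum_iw_iz_i$ exceeds the second term with probability at most $\mu/4$. The three failure probabilities sum to $\mu$. $\square$

This bound depends on the data only through the tree. By Theorem 1, reporting it uses no further budget.

## 6 Evaluation

Table 2 compares the two sides of (1) over the range of $\alpha$ recommended in [1].

*Table 2: Bound on the total loss of the tests, in units of $2/\lambda$.*

| | $\alpha=1.4$ | $\alpha=1.6$ | $\alpha=1.8$ |
|---|---|---|---|
| Kato et al.: $(3\alpha-2)/(\alpha-1)$ | 5.50 | 4.67 | 4.25 |
| Lemma 2: $2+\ln2/\ln\alpha$ | 4.06 | 3.47 | 3.18 |

At the default $\alpha=1.6$, both $\lambda$ and $\delta$ can be reduced by 25% under the same budget. Alternatively, the unchanged algorithm with its defaults $\epsilon_r=0.9\epsilon_b$ and $\gamma=0.9$ is $0.8\epsilon_b$-DP.

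For counts, the corresponding PrivTree constant is $2+1/(\alpha-1)$ [2, Theorem 3.1]. Ours is smaller for $\alpha<2$, equal at $\alpha=2$, and larger beyond that.

## 7 Conclusion

We asked why the stopping tests of HDPView fit into a budget independent of the depth. By concavity, the effect of one record on a split is at most a fixed multiple of the effect of descending one level, and the latter effects telescope. This gives a short proof of the full privacy guarantee with a smaller constant. The upper error bound of [1] does not hold as stated, and Theorem 2 can be used in its place.

## A Counterexamples to the Original Error Bound

We give two families of instances in which $\Pr[\mathrm{Err}>\Theta_{\max}]\to1$ for any fixed $\mu$. The probability is over the whole algorithm. This also refutes the bound conditioned on the tree, since averaging that bound would give the unconditional one.

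**Common setting.** On the domain $\{0,1\}^d$, place $H\ge1$ records in one cell and query that cell. Every cut halves a block. If the leaf containing the occupied cell has depth $K$, it therefore has $N=2^{d+1-K}$ cells, weight $w=1/N$ and aggregation error $2H(1-1/N)$. All other leaves have zero counts and zero weight.

Let $z$ be the perturbation noise of the occupied leaf, and suppose that its scatter parameter satisfies $\xi w\le1$. When $K<d$ we have $N\ge4$, and so

$$\mathrm{Err}=\Big|H-\frac{H+z}N\Big|\ge\frac{3H}4-|z|,\qquad \Theta_{\max}\le\xi wK\delta+C,\tag{2}$$

where

$$C=\theta-\frac1t\ln\Big(\mu\,\big(1-(t/\epsilon_p)^2\big)\big(1-(\lambda t)^2\big)\Big).$$

**The statement as printed.** A subblock of $n$ cells has $\mathrm{AE}/n\le2H(n-1)/n^2\le H/2$. When $N\ge4$, the leaf has $\mathrm{AE}/N\ge3H/(2N)$. Thus $\xi=N/3$ is valid, and $\xi w=1/3$.

Fix any budgets, hyperparameters, $\mu$ and $t$. Put $d=H^2$ and let $H\to\infty$. At depths $k\ge2H/\delta+1$ the score is on the floor, so each test stops with a fixed positive probability. With probability tending to 1, we therefore have

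$$K\le2H/\delta+\sqrt H<d\qquad\text{and}\qquad |z|\le\sqrt H.$$

Then (2) gives $\Theta_{\max}\le2H/3+O(\sqrt H)$ and $\mathrm{Err}\ge3H/4-\sqrt H$. Hence $\mathrm{Err}>\Theta_{\max}$ for large $H$.

**Scatter measured from the leaf's mean.** One might try to repair the statement by replacing $\mathrm{AE}_x(\mathcal C)$ with $\sum_{c\in\mathcal C}|x_c-\bar x_{\mathcal B}|$ in the definition of scatteredness. Every cell of our leaf deviates from the leaf's mean by at most $H(1-1/N)$. Thus $\xi=N/2$ is valid under this reading, and $\xi w=1/2$.

Fix the budgets, $\beta$, $\gamma$ and $\mu$. Put $\alpha=e^{1/d}$ and $t=1/(2\lambda)$, and let $d\to\infty$. Then $d\delta=\lambda\to\infty$, the value of $t$ is eventually admissible, and $C=O(\lambda)$. By (2), there is a constant $M>0$, independent of $H$, such that $\Theta_{\max}\le M\lambda$ whenever $K<d$ and $d$ is large.

Choose $H=\lceil2M\lambda\rceil$. Every biased score is at most $\theta+2H$, so each test stops with probability at least $\frac12e^{-2H/\lambda}$, which is bounded away from zero. With probability tending to 1, we thus have $K<d$ and $|z|<M\lambda/2$. In that event, (2) gives $\mathrm{Err}>M\lambda\ge\Theta_{\max}$.
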